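\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Res}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Boundary Feedback Stabilization of the BBM-Burgers' Equation:\\
A Short Proof of the Finite Element Error Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the theorems of Kundu and Pani on the Benjamin-Bona-Mahony-Burgers' equation with cubic Neumann boundary feedback and its semidiscrete piecewise linear approximation. For $H^2$ initial data, we obtain exponentially decaying errors of optimal order in $L^2$ and $H^1$, and of second order for the feedback controls. For $W^{2,\infty}$ data, the maximum norm error is of second order as well. The mesh is arbitrary. When the data satisfy the feedback boundary conditions and the dispersion coefficient $\mu$ is bounded above, the $H^1$ bound is uniform in $\mu$ and the second order bounds carry the factor $\mu^{-1/2}$. For other data the estimates hold for each fixed $\mu$. The proof compares the discrete solution with the nodal interpolant, which commits no error in the boundary terms. One stability lemma then yields both the stabilization and the error estimates.
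\end{abstract}

\section{Introduction}
Let $\mu,\nu>0$. We study the stabilization of a constant state $w_d\ge0$ of the Benjamin-Bona-Mahony-Burgers' (BBM-B) equation $u_t-\mu u_{xxt}-\nu u_{xx}+u_x+uu_x=0$ on $(0,1)$. The deviation $w=u-w_d$ is governed by
\begin{align}
&w_t-\mu w_{xxt}-\nu w_{xx}+f(w)_x=0,&& x\in(0,1),\ t>0,\label{pde}\\
&w_x(i,t)=v_i(t):=K_i(w(i,t)),&& i=0,1,\ t>0,\label{bc}\\
&w(x,0)=w_0(x),&& x\in(0,1).\label{ic}
\end{align}
Here $f(s)=as+s^2/2$ with $a=1+w_d\ge1$. For given gains $c_0,c_1>0$, the feedback laws are
\[
K_i=\frac{(-1)^i}{\nu}\,g_i,\qquad g_i(s)=b_is+k_is^3,\qquad b_i=a+c_i,\qquad k_i=\frac{2}{9c_i}.
\]

Cubic feedback laws of this kind were designed for the Burgers' equation ($\mu=0$) by Krstic \cite{K}; see also Balogh and Krstic \cite{BK}. Their finite element analysis is due to Kundu and Pani, for $\mu=0$ in \cite{KP0} and for \eqref{pde}-\eqref{ic} in \cite{KP}. The main results of \cite{KP}, Theorems 3.1 and 3.2, are optimal error estimates for the state and superconvergence of the controls. Their proof uses five a priori lemmas for the exact solution, four for the discrete solution, a discrete Laplacian, and endpoint estimates for an auxiliary elliptic projection. Two long energy arguments follow, in which the cubic boundary terms and their time derivatives are expanded and estimated term by term. The recent work of Singh and Kundu on time stepping \cite{SK1} and on memory terms \cite{SK2} for the Burgers' equation also relies on auxiliary projections, of elliptic and Ritz-Volterra type.

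For Sobolev equations in general, Arnold, Douglas and Thom\'ee \cite{ADT} proved nodal superconvergence in one dimension, and Lin and Zhang \cite{LZ} introduced a projection to treat nonlinear boundary conditions.

The present article reproves the theorems of \cite{KP}, with the same decay rates and the same powers of $\mu$. The simplification comes from three observations.
\begin{itemize}
\item The nodal interpolant is exact at both endpoints, and its error is orthogonal to the finite element space in the Dirichlet form. Hence the viscous, dispersive and feedback terms have no consistency error.
\item If the boundary error is measured by Bregman distances, the only time derivative left in the remainders is that of the comparison function. Hence the error analysis needs no separate a priori bounds for the discrete solution.
\item Stabilization is the special case in which the comparison function is zero. One lemma therefore serves for the exact solution, the discrete solution and the error.
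\end{itemize}
The tools themselves are known. The orthogonality of the interpolant is classical \cite{SF}. Relative energies go back to Dafermos \cite{D}, and Burger \cite{B} discusses Bregman distances in Galerkin error estimates. The exponential weights and the multipliers $\theta$, $\theta_t$ and $w_{xxt}$ used below are those of \cite{KP}. Solving BBM type equations by a fixed point argument in time is standard \cite{BBM,R}, and we claim no novelty for well-posedness. No result of \cite{KP} is used in our proofs.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(0,1)$, and $\norm{\cdot}_m$ for the norm of $H^m=H^m(0,1)$. Sums over $i$ run over $i=0,1$. Set
\[
\eps=\frac\mu\nu,\qquad \tn{v}^2=v^2(0)+v^2(1)+\norm{v_x}^2,\qquad |v|_\mu^2=\norm{v}^2+\mu\norm{v_x}^2 .
\]
For a function $y(x,t)$ and $\chi\in H^1$, define the residual
\begin{equation}\label{res}
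\Res(y;\chi)=\big(y_t+f(y)_x,\chi\big)+\big(\mu y_{xt}+\nu y_x,\chi_x\big)
+\sum_i\chi(i)\Big(1+\eps\frac{d}{dt}\Big)g_i(y(i,t)).
\end{equation}
Given a closed subspace $V$ of $H^1$ and $y_0\in V$, consider the problem of finding $y(t)\in V$ with
\begin{equation}\label{weak}
\Res(y;\chi)=0\quad\forall\,\chi\in V,\qquad y(0)=y_0 .
\end{equation}
For $V=H^1$ and $y_0=w_0$, this is the weak formulation of \eqref{pde}-\eqref{ic} in \cite{KP}, and its solution is denoted by $w$. For a finite element space $V$, it is the semidiscrete scheme.

Throughout, $0<\mu\le\bar\mu$ for an arbitrary fixed $\bar\mu$, and the decay rate is any $\alpha$ with
\begin{equation}\label{alpha}
0\le\alpha\le\frac12\min\Big\{\frac{\nu}{\mu+1},\ \frac{\nu}{2\mu+\nu}\Big\}.
\end{equation}
This is the full range (2.1) of \cite{KP}, because the further entries $\nu b_i/(\nu+b_i\mu)$ in the minimum there exceed $\nu/(2\mu+\nu)$. Positive constants $C$ may depend on $\nu,w_d,c_0,c_1,\bar\mu$ and on the fixed numbers $M$, $R$, $\lambda$ named in the statements. They are otherwise independent of $\mu$, $\alpha$, $t$, $V$ and the mesh.

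We need two elementary facts. First, the identity $2v(x)=v(0)+v(1)+\int_0^xv_x-\int_x^1v_x$ gives
\begin{equation}\label{poinc}
\norm{v}^2\le\norm{v}_{L^\infty}^2\le\tfrac34\tn{v}^2 .
\end{equation}
Thus $\tn{\cdot}$ is equivalent to $\norm{\cdot}_1$, and we have $|v|_\mu\le C\tn v$ and $\tn{vz}\le C\tn v\,\tn z$. Second, we use Gronwall's inequality in the following form. If $X,Y,Z,\psi\ge0$ and $X'+2\alpha X+Y\le Z+\psi X$, then
\begin{equation}\label{gron}
e^{2\alpha t}X(t)+\int_0^te^{2\alpha s}Y\,ds\le\Big(X(0)+\int_0^te^{2\alpha s}Z\,ds\Big)\exp\Big(\int_0^t\psi\,ds\Big).
\end{equation}

Section 2 contains the stability lemma, the stabilization theorem and one regularity estimate. The error estimates follow in Section 3, and Section 4 concludes.

\section{Stability and stabilization results}
All the algebra of the feedback law is in the first lemma, where the index $i$ is suppressed.

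\begin{lemma}\label{alg}
Let $z,\theta$ be real $C^1$ functions of $t$ with $|z|\le M$. Put $P=\theta^2+\theta^4$ and
\[
\gamma=g(z+\theta)-g(z),\quad D=\int_0^\theta\big(g(z+s)-g(z)\big)\,ds,\quad H=\gamma\theta-D,\quad \rho=kz_t\theta^2(3z+\theta).
\]
Then
\begin{gather}
\gamma\theta_t=D_t-\rho,\qquad \gamma_t\theta=H_t+\rho,\label{A1}\\
C^{-1}P\le D,\,H\le CP,\qquad |\rho|\le C|z_t||\theta|\sqrt P,\qquad \gamma_t\theta_t\ge-Cz_t^2P,\label{A2}\\
\gamma\theta-\tfrac a2\theta^2-\tfrac13|\theta|^3\ge2\alpha\eps H+\big(\tfrac18+\tfrac34\alpha\big)\theta^2.\label{A3}
\end{gather}
\end{lemma}

\begin{proof}
Since $\partial_\theta D=\gamma$ and $\partial_zD=k\theta^2(3z+\theta)$, the chain rule gives \eqref{A1}. Completing squares, we find
\begin{align*}
D&=\tfrac b2\theta^2+\tfrac{3k}2\big(z+\tfrac13\theta\big)^2\theta^2+\tfrac k{12}\theta^4,\\
H&=\tfrac b2\theta^2+\tfrac{3k}2\big(z+\tfrac23\theta\big)^2\theta^2+\tfrac k{12}\theta^4,\\
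\gamma\theta&=b\theta^2+3k\big(z+\tfrac12\theta\big)^2\theta^2+\tfrac k4\theta^4 .
\end{align*}
This proves the bounds on $D$ and $H$, and the bound on $\rho$ is clear from its definition. As $g'\ge1$,
\[
\gamma_t\theta_t=g'(z+\theta)\theta_t^2+3k(2z+\theta)\theta z_t\theta_t\ge-\tfrac94k^2(2z+\theta)^2\theta^2z_t^2\ge-Cz_t^2P .
\]
For \eqref{A3}, let $\tau=2\alpha\eps$. By \eqref{alpha}, $0\le\tau\le\frac12-\alpha$. Therefore
\begin{align*}
\gamma\theta-\tau H=(1-\tau)\gamma\theta+\tau D
&\ge\big(1-\tfrac\tau2\big)b\theta^2+\big(\tfrac14-\tfrac\tau6\big)k\theta^4\\
&\ge\big(\tfrac34+\tfrac\alpha2\big)a\theta^2+\Big(\tfrac{3c}4\theta^2+\tfrac1{27c}\theta^4\Big).
\end{align*}
The last bracket is at least $\frac13|\theta|^3$. Finally, $(\frac14+\frac\alpha2)a\ge\frac18+\frac34\alpha$, because $a\ge1$ and $\alpha\le\frac12$.
\end{proof}

The next lemma compares a solution of \eqref{weak} with an approximate solution.

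\begin{lemma}\label{stab}
Let $0<T\le\infty$ and $y,z\in C^1([0,T);V)$. Assume that, for a continuous function $r\ge0$,
\[
\Res(y;\chi)=0,\qquad |\Res(z;\chi)|\le r(t)\,|\chi|_\mu\qquad\forall\,\chi\in V .
\]
Put $\theta=y-z$, $\phi=\tn z^2+\tn{z_t}^2$ and $\Delta^2=\tn{\theta(0)}^2+\int_0^Te^{2\alpha s}r^2ds$. If $\sup_t\tn z$, $\int_0^T\phi\,ds$ and $\Delta$ are at most $M$, then for $0\le t<T$,
\[
e^{2\alpha t}\tn{\theta(t)}^2+\int_0^te^{2\alpha s}\big(\tn\theta^2+|\theta_t|_\mu^2\big)\,ds\le C\Delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma_i,D_i,H_i,\rho_i,P_i$ be the quantities of Lemma \ref{alg} formed from $g_i$, $z(i,t)$ and $\theta(i,t)$. Since $f(y)-f(z)=f(\theta)+z\theta$, we have for $\chi\in V$
\begin{equation}\label{diff}
(\theta_t,\chi)+(\mu\theta_{xt}+\nu\theta_x,\chi_x)+\sum_i(\gamma_i+\eps\gamma_{it})\chi(i)+\big((f(\theta)+z\theta)_x,\chi\big)=-\Res(z;\chi).
\end{equation}

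\emph{Step 1.} Take $\chi=\theta$, and let $E=\frac12|\theta|_\mu^2+\eps\sum_iH_i$. Use \eqref{A1} and the identity $(f(\theta)_x,\theta)=\big[\frac a2\theta^2+\frac13\theta^3\big]_{x=0}^{x=1}$ to obtain
\[
E'+\nu\norm{\theta_x}^2+\sum_i\Big(\gamma_i\theta(i)-\tfrac a2\theta^2(i)-\tfrac13|\theta(i)|^3\Big)
\le r|\theta|_\mu+\norm{(z\theta)_x}\norm\theta+\eps\sum_i|\rho_i| .
\]
By \eqref{A2} and $\eps P_i\le CE$, the right hand side is at most $C(r+\sqrt{\phi E})\tn\theta$. By \eqref{poinc} and $\alpha(1+\mu)\le\nu/2$,
\[
2\alpha E\le\tfrac\nu2\norm{\theta_x}^2+\sum_i\big(2\alpha\eps H_i+\tfrac34\alpha\,\theta^2(i)\big).
\]
So \eqref{A3} shows that the left hand side is at least $E'+2\alpha E+\kappa\tn\theta^2$, with $\kappa=\min\{\nu/2,1/8\}$. Young's inequality now gives
\[
E'+2\alpha E+\tfrac\kappa2\tn\theta^2\le Cr^2+C\phi E .
\]
As $\tn{\theta(0)}\le M$, we have $E(0)\le C\tn{\theta(0)}^2$. Hence, by \eqref{gron},
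\begin{equation}\label{step1}
\int_0^Te^{2\alpha s}\tn\theta^2ds\le C\Delta^2\le CM^2 .
\end{equation}

\emph{Step 2.} Take $\chi=\theta_t$, and let $G=\frac\nu2\norm{\theta_x}^2+\sum_iD_i$. By \eqref{A2},
\begin{equation}\label{G}
\tn\theta^2+\sum_iP_i\le CG,\qquad G\le C\big(\tn\theta^2+\tn\theta^4\big)\le C\tn\theta^2(1+G).
\end{equation}
In particular, $\norm{(f(\theta)+z\theta)_x}\le C\tn\theta(1+\sqrt G)$. Then \eqref{diff}, \eqref{A1} and \eqref{A2} give
\begin{align*}
G'+|\theta_t|_\mu^2&=-\Res(z;\theta_t)-\big((f(\theta)+z\theta)_x,\theta_t\big)+\sum_i\big(\rho_i-\eps\gamma_{it}\theta_t(i)\big)\\
&\le\Big(r+C\tn\theta\big(1+\sqrt G\big)\Big)|\theta_t|_\mu+C\tn\theta\sqrt{\phi G}+C\phi G .
\end{align*}
Apply Young's inequality, add $2\alpha G$ to both sides, and bound it on the right by \eqref{G}:
\[
G'+2\alpha G+\tfrac12|\theta_t|_\mu^2\le C\big(r^2+\tn\theta^2\big)+C\big(\phi+\tn\theta^2\big)G .
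\]
Since $G(0)\le C\tn{\theta(0)}^2$, the lemma follows from \eqref{gron} and \eqref{step1}.
\end{proof}

\begin{theorem}\label{decay}
Let $y_0\in V$ with $\tn{y_0}\le R$. Then \eqref{weak} has a unique solution in $H^1_{\rm loc}([0,\infty);V)$. It belongs to $C^1([0,\infty);V)$ and satisfies
\[
e^{2\alpha t}\tn{y(t)}^2+\int_0^te^{2\alpha s}\big(\tn y^2+|y_t|_\mu^2\big)\,ds\le C\tn{y_0}^2,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
In \eqref{res}, $y_t$ enters through the bilinear form
\[
(y_t,\chi)+\mu(y_{xt},\chi_x)+\eps\sum_ig_i'(y(i))\,y_t(i)\chi(i),
\]
which is coercive on $V$, uniformly in $y$. This form and the remaining terms are continuous polynomials in $y\in V$. By the Lax-Milgram lemma, \eqref{weak} is thus an ordinary differential equation $y_t=\Phi(y)$ in $V$, with $\Phi$ Lipschitz on bounded sets. Picard's theorem gives a unique maximal solution. It is $C^1$, and it is global if it stays bounded. Lemma \ref{stab} with $z=0$ and $r=0$ gives the estimate, and hence also boundedness.
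\end{proof}

\subsection{Regularity}
For $w_0\in H^2$, let $d_i=w_{0x}(i)-K_i(w_0(i))$. We assume from now on that
\begin{equation}\label{data}
\norm{w_0}_2+\mu^{-1/2}\big(|d_0|+|d_1|\big)\le R .
\end{equation}
For fixed $\mu$, every $w_0\in H^2$ satisfies this for some $R$. We shall see in \eqref{defect} that $w$ obeys the boundary conditions \eqref{bc} exactly when $d_0=d_1=0$. In that case one may take $R=\norm{w_0}_2$ for all $\mu$.

\begin{lemma}\label{reg}
Under \eqref{data}, $w\in C^1([0,\infty);H^2)$ and
\begin{equation}\label{reg1}
e^{2\alpha t}\norm{w(t)}_2^2+\int_0^te^{2\alpha s}\big(\norm w_2^2+\tn{w_t}^2+\mu\norm{w_{xxt}}^2\big)\,ds\le C .
\end{equation}
If also $w_0\in W^{2,\infty}$, then
\begin{equation}\label{reg2}
e^{\alpha t}\norm{w_{xx}(t)}_{L^\infty}\le\norm{w_{0xx}}_{L^\infty}+C\mu^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F=w_t+f(w)_x\in C([0,\infty);L^2)$. Test functions of compact support in \eqref{weak} show that $(\mu w_t+\nu w)_{xx}=F$. Hence $\mu w_t+\nu w$ is continuous with values in $H^2$. Solving this linear equation in time, we get $w\in C^1([0,\infty);H^2)$ and
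\begin{equation}\label{duh}
e^{\alpha t}w_{xx}(t)=\mu J(t)w_{0xx}+\int_0^tJ(t-s)\,e^{\alpha s}F(s)\,ds,\qquad J(t)=\mu^{-1}e^{-(1/\eps-\alpha)t}.
\end{equation}
Integration by parts in \eqref{weak} then leaves $(1+\eps\frac d{dt})\big(w_x(i,t)-K_i(w(i,t))\big)=0$, that is,
\begin{equation}\label{defect}
w_x(i,t)=K_i(w(i,t))+d_ie^{-t/\eps}.
\end{equation}
Since $\alpha\eps\le\frac14$, we have $\mu J\le1$, $\norm J_{L^1(0,\infty)}\le C$ and $\norm J_{L^2(0,\infty)}\le C\mu^{-1/2}$. Theorem \ref{decay} gives $\tn w\le C$ and $\int_0^\infty e^{2\alpha s}(\tn w^2+\norm F^2)\,ds\le C$. Young's convolution inequality in \eqref{duh} therefore yields
\begin{equation}\label{L2H2}
\int_0^\infty e^{2\alpha s}\norm w_2^2\,ds\le C .
\end{equation}

Now $F\in H^1$, and $\tn{f(w)_x}=\tn{(a+w)w_x}\le C\norm w_2$. The form
\[
B(p,q)=(p_x,q_x)+\nu^{-1}\sum_ig_i'(w(i,t))\,p(i)q(i)
\]
is bounded and coercive in the norm $\tn\cdot$, uniformly in $t$ and $\mu$. Multiply $\mu w_{xxt}+\nu w_{xx}=F$ by $w_{xxt}$, integrate the right hand side by parts, and use the time derivative of \eqref{defect}:
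\[
\mu\norm{w_{xxt}}^2+\frac\nu2\frac d{dt}\norm{w_{xx}}^2=-B(w_t,F)+\frac{e^{-t/\eps}}\eps\sum_i(-1)^id_iF(i,t).
\]
Insert $F=w_t+f(w)_x$ and apply Young's inequality to obtain
\[
\mu\norm{w_{xxt}}^2+\frac\nu2\frac d{dt}\norm{w_{xx}}^2+\frac12B(w_t,w_t)\le C\norm w_2^2+C(d_0^2+d_1^2)\,e^{-2\alpha t}J^2(t).
\]
Multiply by $e^{2\alpha t}$ and integrate. By \eqref{L2H2} and $(d_0^2+d_1^2)\norm J_{L^2}^2\le CR^2$, this proves \eqref{reg1}. It follows that $\int_0^\infty e^{2\alpha s}\norm F_{L^\infty}^2ds\le C$, and the Cauchy-Schwarz inequality in \eqref{duh} gives \eqref{reg2}.
\end{proof}

\section{Finite element approximation}
Let $0=x_0<x_1<\dots<x_N=1$ be any partition, with largest subinterval length $h$. Let $V_h$ be the space of continuous piecewise linear functions on it. As in \cite{KP}, fix $\lambda>0$ and define $w_{0h}\in V_h$ by
\begin{equation}\label{init}
\big((w_0-w_{0h})_x,\chi_x\big)+\lambda(w_0-w_{0h},\chi)=0\qquad\forall\,\chi\in V_h .
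\end{equation}
The semidiscrete solution $w_h$ is the solution of \eqref{weak} with $V=V_h$ and $y_0=w_{0h}$.\footnote{Formula (3.1) of \cite{KP} has $w_d$ as the coefficient of the linear convection term. Formulas (3.3) and (3.11) there show that $1+w_d$ is meant.} The discrete controls are $v_{ih}(t)=K_i(w_h(i,t))$. Since $\tn{w_{0h}}\le C\tn{w_0}$, Theorem \ref{decay} shows that $w_h$ exists for all time and decays like $e^{-\alpha t}$ in $H^1$, uniformly in $h$ and $\mu$.

Let $I_h:H^1\to V_h$ be nodal interpolation. The function $v-I_hv$ vanishes at every node, and $\chi_x$ is constant between nodes for $\chi\in V_h$. Hence
\begin{equation}\label{orth}
(v-I_hv)(0)=(v-I_hv)(1)=0,\qquad \big((v-I_hv)_x,\chi_x\big)=0\quad\forall\,\chi\in V_h .
\end{equation}
In particular, $\tn{I_hv}\le\tn v$. We also use the standard elementwise bounds
\begin{gather*}
\norm{v-I_hv}\le Ch\norm{v_x},\qquad \norm{v-I_hv}+h\tn{v-I_hv}\le Ch^2\norm{v_{xx}},\\
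\norm{v-I_hv}_{L^\infty}\le Ch^2\norm{v_{xx}}_{L^\infty}.
\end{gather*}

\subsection{Error estimates}
Put $\delta=\min\{h,\ h^2/\sqrt\mu\}$, and note that $h^2\le C\delta$ and $\delta\le1$.

\begin{lemma}\label{close}
Under \eqref{data}, $\tn{(w_h-I_hw)(t)}\le C\delta e^{-\alpha t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{stab} with $V=V_h$, $y=w_h$ and $z=I_hw$. By \eqref{reg1} and the stability of $I_h$, both $\sup_t\tn z$ and $\int_0^\infty\phi\,ds$ are at most $C$. It remains to show that $\Delta\le C\delta$.

Let $\eta=w-z$ and $\theta=w_h-z$. Taking $\chi=\theta(0)$ in \eqref{init} and using \eqref{orth}, we get
\[
\norm{\theta_x(0)}^2+\lambda\norm{\theta(0)}^2=\lambda(\eta(0),\theta(0)).
\]
Thus $\tn{\theta(0)}\le C\norm{\eta(0)}\le Ch^2$.

Next, let $\sigma=f(w)-f(z)=\big(a+\frac12(w+z)\big)\eta$. This function vanishes at $x=0,1$, and
\[
\norm\sigma+h\norm{\sigma_x}\le C\big(\norm\eta+h\tn\eta\big)\le Ch^2\norm w_2 .
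\]
By \eqref{orth}, applied to $w$ and $w_t$, the second and third terms of \eqref{res} are the same for $z$ as for $w$ when $\chi\in V_h$. Since $\Res(w;\chi)=0$, it follows that
\[
\Res(z;\chi)=-(\eta_t+\sigma_x,\chi)=-(\eta_t,\chi)+(\sigma,\chi_x)\qquad\forall\,\chi\in V_h .
\]
These two expressions show, respectively, that we may take
\[
r=Ch\big(\norm{w_{xt}}+\norm w_2\big)\qquad\text{or}\qquad r=\frac{Ch^2}{\sqrt\mu}\big(\sqrt\mu\,\norm{w_{xxt}}+\norm w_2\big).
\]
By \eqref{reg1}, the better of the two choices gives $\Delta\le C\delta$.
\end{proof}

\begin{theorem}\label{main}
Let $0<\mu\le\bar\mu$, let $\alpha$ satisfy \eqref{alpha}, and let $w_0\in H^2$ satisfy \eqref{data}. Then, on every mesh and for all $t\ge0$,
\begin{align}
\norm{(w-w_h)(t)}&\le C\min\Big\{h,\frac{h^2}{\sqrt\mu}\Big\}e^{-\alpha t},\label{e0}\\
\tn{(w-w_h)(t)}&\le Che^{-\alpha t},\label{e1}\\
|v_i(t)-v_{ih}(t)|&\le C\min\Big\{h,\frac{h^2}{\sqrt\mu}\Big\}e^{-\alpha t},\qquad i=0,1.\label{ev}
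\end{align}
If also $w_0\in W^{2,\infty}$, then
\begin{equation}\label{einf}
\norm{(w-w_h)(t)}_{L^\infty}\le C\big(\mu^{-1/2}+\norm{w_{0xx}}_{L^\infty}\big)h^2e^{-\alpha t}.
\end{equation}
The constant $C$ depends only on $\nu,w_d,c_0,c_1,\lambda,\bar\mu$ and $R$.
\end{theorem}

\begin{proof}
Write $w-w_h=(w-I_hw)-\theta$, with $\theta=w_h-I_hw$. The first part is bounded by the interpolation estimates and Lemma \ref{reg}, and the second by Lemma \ref{close} and \eqref{poinc}. This gives \eqref{e0}, \eqref{e1} and \eqref{einf}. At the endpoints, $w_h-w=\theta$, and both $w$ and $w_h$ are uniformly bounded. As $K_i$ is a polynomial, $|v_i-v_{ih}|\le C|\theta(i,t)|$, which gives \eqref{ev}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains Theorems 3.1 and 3.2 of \cite{KP}. The first estimate of Theorem 3.1 is printed there as $\norm{w-w_h}_m^2=O(\mu^{-1/2}h^{2-2m}e^{-\alpha t})$, $m=0,1$. Both this and the optimal order form $\norm{w-w_h}_m=O(\mu^{-1/2}h^{2-m}e^{-\alpha t})$ follow from \eqref{e0} and \eqref{e1}. For the maximum norm, \cite{KP} assumes $w(t)\in W^{2,\infty}$. By \eqref{duh}, this is equivalent to $w_0\in W^{2,\infty}$.
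\end{remark}

\begin{remark}
For a fixed $w_0$, our constants are uniform as $\mu\to0$ when $d_0=d_1=0$. This condition is implicit in \cite{KP}, where the a priori estimates use \eqref{bc}. It is also necessary for \eqref{e1} to hold uniformly.

To see this, suppose that \eqref{e1} holds on all uniform meshes with $C$ independent of $\mu$. For $v\in H^2$ and $\chi\in V_h$, \eqref{orth} gives $\norm{(v-\chi)_x}\ge\norm{(v-I_hv)_x}$. Moreover, $h^{-1}\norm{(v-I_hv)_x}\to\norm{v_{xx}}/\sqrt{12}$ as $h\to0$, by Taylor's formula and density. Hence $w(t)$ is bounded in $H^2$, uniformly in $t$ and $\mu$. Theorem \ref{decay} gives $\norm{w(\cdot,\eps)-w_0}\le C\sqrt\eps$. By compactness, $w(\cdot,\eps)\to w_0$ in $C^1[0,1]$ as $\mu\to0$. Passing to the limit in \eqref{defect} at $t=\eps$, we get $d_i=d_i/e$, so $d_i=0$.
\end{remark}

\section{Conclusion}
Global stabilization of the exact and semidiscrete BBM-B problems, and the error estimates of \cite{KP}, all follow from Lemma \ref{stab}. Stabilization is obtained by comparing with zero. The error estimates are obtained by comparing with the nodal interpolant, with the help of one regularity estimate for the exact solution. The property \eqref{orth} is special to one space dimension, and time discretization has not been considered. Numerical experiments showing second order convergence of the state and the controls are reported in \cite[Section 4]{KP}.

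\begin{thebibliography}{99}
\bibitem{ADT} D. N. Arnold, J. Douglas, Jr. and V. Thom\'ee, \emph{Superconvergence of a finite element approximation to the solution of a Sobolev equation in a single space variable}, Math. Comp. 36 (1981), 53--63.
\bibitem{BK} A. Balogh and M. Krstic, \emph{Burgers' equation with nonlinear boundary feedback: $H^1$ stability, well-posedness and simulation}, Math. Probl. Eng. 6 (2000), 189--200.
\bibitem{BBM} T. B. Benjamin, J. L. Bona and J. J. Mahony, \emph{Model equations for long waves in nonlinear dispersive systems}, Philos. Trans. Roy. Soc. London Ser. A 272 (1972), 47--78.
\bibitem{B} M. Burger, \emph{Bregman distances in inverse problems and partial differential equations}, arXiv:1505.05191 (2015).
\bibitem{D} C. M. Dafermos, \emph{The second law of thermodynamics and stability}, Arch. Rational Mech. Anal. 70 (1979), 167--179.
\bibitem{K} M. Krstic, \emph{On global stabilization of Burgers' equation by boundary control}, Systems Control Lett. 37 (1999), 123--141.
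\bibitem{KP0} S. Kundu and A. K. Pani, \emph{Finite element approximation to global stabilization of the Burgers' equation by Neumann boundary feedback control law}, Adv. Comput. Math. 44 (2018), 541--570.
\bibitem{KP} S. Kundu and A. K. Pani, \emph{Global stabilization of BBM-Burgers' type equations by nonlinear boundary feedback control laws: theory and finite element error analysis}, arXiv:1812.02084. All references are to the version of December 2018.
\bibitem{LZ} Y. Lin and T. Zhang, \emph{Finite element methods for nonlinear Sobolev equations with nonlinear boundary conditions}, J. Math. Anal. Appl. 165 (1992), 180--191.
\bibitem{R} L. Rosier, \emph{On the Benjamin-Bona-Mahony equation with a localized damping}, arXiv:1605.09574 (2016).
\bibitem{SK1} S. P. Singh and S. Kundu, \emph{Finite element theta schemes for the viscous Burgers' equation with nonlinear Neumann boundary feedback control}, arXiv:2602.01315 (2026).
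\bibitem{SK2} S. P. Singh and S. Kundu, \emph{Global stabilization and finite element analysis of the viscous Burgers' equation with memory subject to Neumann boundary feedback control}, arXiv:2602.01321 (2026).
\bibitem{SF} G. Strang and G. J. Fix, \emph{An Analysis of the Finite Element Method}, Prentice-Hall, 1973.
\end{thebibliography}
\end{document}
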